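# On the Sample Complexity of Wasserstein Geodesic Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax exponent for learning the first component of exact Geodesic Principal Component Analysis (GPCA) in the Wasserstein space. The data are $n$ independent, fully observed probability measures on the unit ball of $\mathbb R^d$, $d\ge2$, drawn from an arbitrary common law. The minimax excess risk is $n^{-2/\max(d,4)+o(1)}$, and empirical GPCA attains this exponent. Every method that returns a true geodesic therefore suffers a curse of dimensionality in the number of measures. If generalized geodesics are allowed, a computationally expensive estimator has excess risk $O((d/n)^{1/4}\sqrt{\log n})$ in every dimension. The lower bound uses a locally decodable code whose decoding is carried out by optimal transport.

## 1 Introduction

Geodesic PCA summarizes probability measures $\nu_1,\dots,\nu_n$ by a curve in the Wasserstein space. Its first component solves

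$$
\min_{\gamma\text{ geodesic}}\ \frac1n\sum_{i=1}^n\min_t W_2^2(\gamma_t,\nu_i).\tag{1}
$$

Early multivariate methods linearized this problem or enlarged the class of curves. Vesseron, Cazelles, Le Brigant and Klein (2026) proposed algorithms for (1) itself, whose output is a true geodesic.

When the $\nu_i$ are sampled from a population, the component should also describe the measures that were not sampled. We ask how large $n$ must be for this to happen, and whether insisting on a true geodesic changes the answer.

**Related works.** Criterion (1) follows the definition of Huckemann et al. (2010) on manifolds. Bigot et al. (2017) proved consistency of GPCA on the line, where the geometry is flat. Seguy and Cuturi (2015) replaced geodesics by generalized geodesics in higher dimension. Xu et al. (2026) obtained rates for tangent PCA under regularity assumptions on the transport maps. We know of no earlier minimax rate for (1) when $d\ge2$.

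For barycenters, the entropy bounds of Ahidar-Coutrix et al. (2020) give excess risk $n^{-1/D}$ for every $D>d$. Barycenters can avoid this dependence through convexity and stochastic mirror descent (see Dvinskikh, 2020). Other works study the number of points drawn from each measure (Chizat et al., 2020; Portales et al., 2025). That source of error is absent from our lower bound.

Our construction borrows several ideas. Feldman (2016) used codes to make empirical minimization fail in convex problems. Briët, Dvir and Gopi (2017) related slow uniform convergence to locally decodable codes. We use the classical decoding of Reed–Muller codes along lines (see Yekhanin, 2012), series-parallel amplification as in Moore and Shannon (1956), and capacities that grow with scale as in Leiserson (1985).

**Main contributions.** Consider the first component, for measures on the unit ball, in the worst case over their law.

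- For $d\ge5$, the solution of (1) has excess risk $O((\log n/n)^{2/d})$, and no geodesic-valued estimator has a better exponent. Accuracy $\varepsilon$ thus requires $\varepsilon^{-d/2+o(1)}$ measures.
- For $2\le d\le4$, the minimax rate is $n^{-1/2}$ up to logarithms.
- Generalized geodesics can be learned with exponent $1/4$ in every dimension. For $d\ge9$, this larger class is polynomially easier to learn than the geodesics it contains.

**Organization of the paper.** Section 2 defines the statistical problem. Section 3 treats exact GPCA, Section 4 treats generalized geodesics, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Background

**Plans and geodesics.** Let $\Omega$ be the closed unit ball of $\mathbb R^d$. A *plan* is a probability measure $\pi$ on $\Omega^2$. It defines the curve

$$
\pi_t=\big((x,y)\mapsto(1-t)x+ty\big)_\#\pi,\qquad t\in[0,1].
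$$

The constant-speed geodesics are exactly the curves defined by optimal plans. The curves defined by arbitrary plans are the generalized geodesics of Ambrosio et al. (2008), with unrestricted base measure: a Dirac base already allows every plan.

We use two standard facts from that reference. First, the support of an optimal plan is monotone: any two of its points satisfy $\langle x-x',y-y'\rangle\ge0$. Second, translating the marginals preserves optimality. In particular, if $\mu^\circ,\nu^\circ$ are translates of $\mu,\nu$ with a common mean, then

$$
W_2^2(\mu,\nu)=|\operatorname{mean}(\mu)-\operatorname{mean}(\nu)|^2+W_2^2(\mu^\circ,\nu^\circ).\tag{2}
$$

**The statistical problem.** Let $\nu_1,\dots,\nu_n$ be independent with law $P$ on $\operatorname{Prob}(\Omega)$. Define

$$
\mathcal R_P(\gamma)=\int\min_{t\in[0,1]}W_2^2(\gamma_t,\nu)\,dP(\nu),
\qquad
\mathcal R_P^*=\min_{\gamma\text{ geodesic}}\mathcal R_P(\gamma).
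$$

Here geodesics lie in $\operatorname{Prob}(\Omega)$. This minimum and (1) are attained, because optimal plans form a compact set and the loss is continuous. The minimax excess risk is

$$
\mathcal M_n=\inf_{\hat\gamma}\sup_P\big(\mathbb E\,\mathcal R_P(\hat\gamma)-\mathcal R_P^*\big),
$$

where $\hat\gamma$ ranges over all geodesic-valued estimators, possibly randomized.

## 3 The minimax rate of exact GPCA

**Theorem 1.** *For every $P$ and $n\ge2$, any measurable solution $\hat\gamma$ of (1) satisfies*

$$
\mathbb E\,\mathcal R_P(\hat\gamma)-\mathcal R_P^*\le C_d
\begin{cases}
(\log n/n)^{2/d},&d\ge5,\\
n^{-1/2}\log^{5/2}n,&d\le4.
\end{cases}
$$

Our main result is that these exponents cannot be improved when $d\ge2$.

**Theorem 2.** *For $d\ge5$ and $\varepsilon>0$, there is $c_{d,\varepsilon}>0$ such that*

$$
\mathcal M_n\ge c_{d,\varepsilon}\,n^{-2/d-\varepsilon}\qquad\text{for all }n\ge1.
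$$

*For every $d\ge2$, one also has $\mathcal M_n\ge cn^{-1/2}$. Both bounds remain true if $P$ must be supported on finitely many measures with smooth positive densities, with no uniform bound imposed on these densities.*

Together, the theorems give

$$
\boxed{\ \mathcal M_n=n^{-2/\max(d,4)+o(1)}\qquad(d\ge2).\ }
$$

The next two propositions are the ingredients of Theorem 2. We work on the lattice $\mathbb Z^d$ and rescale to $\Omega$ at the end.

**Storing a message in a measure.** Let $d\ge3$, and let $O\subset\mathbb Z^d$ be a finite set of points at mutual distance at least $10$. Let $\omega$ be a finite measure on $\mathbb Z^d$ with integer masses. Assume that

$$
x\in\operatorname{supp}\omega,\quad o\in O,\quad|x-o|\le5\quad\Longrightarrow\quad x_3\ne o_3.\tag{3}
$$

For a *configuration* $g\in\{0,1\}^O$, put

$$
\mu^g=\frac1N\Big(\omega+\sum_{o\in O}\big(\delta_{o+g(o)e_2}+\delta_{o+e_1+(1-g(o))e_2}\big)\Big),\tag{4}
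$$

where the integer $N$ normalizes the mass. Each $o$ thus carries a switch, which occupies one of the two diagonals of a unit square.

**Proposition 1.** *Fix $d\ge3$ and an integer $k\ge9$. There are $q\ge2$ and $c,C>0$ such that, for every integer $J\ge1$, one can find:*

- *a length $L$ with $q^{kJ}\le L\le Cq^{(k+1)J}$;*
- *a finite set $I$ with $|I|\ge q^{(dk-2)J}$;*
- *a family (4), and random probability measures $\nu_{i,b}$ for $i\in I$, $b\in\{0,1\}$, each taking finitely many values.*

*All these measures are supported in $[-L,L]^d$. Writing*

$$
T_{i,b}(\mu)=\mathbb E\Big[W_2^2(\mu,\nu_{i,b})-\int\operatorname{dist}(y,\mathbb Z^d)^2\,d\nu_{i,b}(y)\Big],
$$

*they have the following properties.*

*(a) The support of $\nu_{i,b}$ lies within distance $1$ of $\mathbb Z^d$.*

*(b) For every $\sigma\in\{0,1\}^I$, some configuration $g^\sigma$ satisfies $T_{i,\sigma(i)}(\mu^{g^\sigma})=0$ for all $i$.*

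*(c) For every $g$ and $i$, one has $T_{i,0}(\mu^g)+T_{i,1}(\mu^g)\ge cq^{-2J}$.*

The expression inside the expectation is nonnegative when $\mu=\mu^g$, since $\mu^g$ is supported on the lattice. We regard $\nu_{i,b}$ as a test of the claim that bit $i$ of the message equals $b$. Every message can be stored, and no configuration passes two contradictory tests. For large $k$, there are nearly $L^d$ bits, while the gap in (c) is only a small negative power of $L$.

**Geodesics force a choice.** Mixtures of the $\mu^g$ need not satisfy (c). The geodesic constraint excludes them. Put $z_o=o+(e_1+e_2)/2$, and define $\rho,\alpha,\beta$ by replacing the two atoms of each switch in (4) by

$$
z_o\pm e_1/2,\qquad z_o\pm e_1,\qquad z_o\pm e_2,
$$

respectively. Let

$$
\mathcal E(\mu)=\tfrac12W_2^2(\mu,\alpha)+\tfrac12W_2^2(\mu,\beta)-\tfrac14W_2^2(\alpha,\beta).
$$

The triangle inequality gives $\mathcal E\ge0$.

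**Proposition 2.**

*(a) For every $g$, one has $\mathcal E(\mu^g)=0$, and there is a geodesic from $\mu^{1-g}$ to $\mu^g$ with midpoint $\rho$.*

*(b) Let $\gamma$ be a geodesic, $\lambda\in[1/3,1]$ and $\delta\in(0,1]$. If $W_2^2(\gamma_\lambda,\rho)\le\delta$ and $\mathcal E(\gamma_1)\le\delta$, then*

$$
\min_gW_2(\gamma_1,\mu^g)\le C\delta^{1/4},
$$

*with an absolute constant $C$.*

In the population used for Theorem 2, most observations are translates of $\rho,\alpha,\beta$. They force a good component to choose a configuration. The remaining observations test a random message. Each reveals at most one bit, and the chosen configuration pays for the bits that were not revealed.

## 4 PCA along generalized geodesics

Optimal plans do not form a convex set, whereas all plans do. Once projection times are assigned to the data, the relaxed problem is therefore convex. It turns out to be enough to guess these times on a small subsample.

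**Theorem 3.** *There is an absolute constant $C$ such that, for all $d\ge1$ and $n\ge2$, some plan-valued estimator $\tilde\pi$ satisfies, for every $P$,*

$$
\mathbb E\,\mathcal R_P(\tilde\pi)\le\min_{\pi\text{ any plan}}\mathcal R_P(\pi)+C(d/n)^{1/4}\sqrt{\log n}.
$$

The minimum on the right is at most $\mathcal R_P^*$. Up to logarithms, $d\varepsilon^{-4}$ observations thus suffice to find a curve whose risk exceeds that of the best geodesic by at most $\varepsilon$. For fixed $d\ge5$, finding a geodesic with the same guarantee takes $\varepsilon^{-d/2+o(1)}$ observations.

## 5 Discussion

Exactness has a statistical cost in Wasserstein PCA. No parametrization or regularization can remove that cost in the worst case, as long as the output is a geodesic. It is not caused by competing macroscopic directions: in our main construction, the optimal residual tends to zero while the total variance stays bounded below.

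The results concern the first component, and the hard laws depend on $n$. Uniform regularity assumptions or a Gaussian model may give better rates. We do not determine the subpolynomial factor in $\mathcal M_n$. The estimator of Theorem 3 uses exhaustive search, and we do not claim that its exponent is optimal.

## A Proofs of the upper bounds

Let $\Phi$ consist of the functions $|x|^2-2u(x)$ on $\Omega$, where $u:\mathbb R^d\to\mathbb R$ is convex, $1$-Lipschitz and vanishes at $0$. These functions are $4$-Lipschitz and bounded by $3$. Kantorovich duality gives

$$
W_2^2(\mu,\nu)=\max_{\phi\in\Phi}\Big(\int\phi\,d\mu+\int\phi^c\,d\nu\Big),
\qquad
\phi^c(y)=\min_{x\in\Omega}\big(|x-y|^2-\phi(x)\big).\tag{5}
$$

### A.1 Proof of Theorem 1

We use two classical results, combined as in Chizat et al. (2020). By Bronshtein (1976), the logarithm of the sup-norm $\delta$-covering number of $\Phi$ is at most $C_d\delta^{-d/2}$. By Dudley's inequality (Wainwright, 2019, Chapter 5), a class bounded by $4$, with sup-norm entropy $H$, satisfies

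$$
\mathbb E\sup_f\Big|\frac1p\sum_{i=1}^pf(Z_i)-\mathbb Ef(Z_1)\Big|
\le C\inf_{0<\delta<1}\Big(\delta+p^{-1/2}\int_\delta^{4}\sqrt{1+H(s)}\,ds\Big)\tag{6}
$$

for independent identically distributed $Z_i$.

Let $\mathcal F$ consist of the functions $(x,y)\mapsto\phi((1-t)x+ty)$, with $\phi\in\Phi$ and $t\in[0,1]$. They are $8$-Lipschitz in $t$, so $\mathcal F$ also has entropy at most $C_d\delta^{-d/2}$. Write $\ell_\pi(\nu)=\min_tW_2^2(\pi_t,\nu)$. By (5),

$$
\|\ell_\pi-\ell_{\pi'}\|_\infty\le\sup_{f\in\mathcal F}\Big|\int f\,d(\pi-\pi')\Big|.\tag{7}
$$

Apply (6) to $p\ge2$ points drawn from $\pi$. Some uniform plan $\pi'$ on $p$ points then makes (7) at most $C_dr_p$, where $r_p=p^{-2/d}$ for $d\ge5$ and $r_p=p^{-1/2}\log p$ for $d\le4$. Rounding these points to a $1/p$-net of $\Omega^2$ adds $O(1/p)$ and leaves at most $(Cp)^{2dp}$ possibilities. Hence, for $\delta\le1$, the class $\{\ell_\pi\}$ has entropy at most

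$$
C_d\delta^{-d/2}\log(2/\delta)\quad(d\ge5),
\qquad
C_d\delta^{-2}\log^3(2/\delta)\quad(d\le4).
$$

Apply (6) again, now to this class and to $\nu_1,\dots,\nu_n$. Take $\delta=(\log n/n)^{2/d}$ in the first case and $\delta=n^{-1/2}$ in the second. The expected uniform deviation between the empirical and population risks has the order stated in the theorem. The excess risk of an empirical minimizer is at most twice that deviation. ∎

### A.2 Proof of Theorem 3

Risks are at most $4$, so we may assume $n\ge16d$. Put $p=\lfloor\sqrt{dn}\rfloor\le n/4$. Let $\mathcal G$ be the Cartesian square of a $1/p$-net of $\Omega$, with $\log|\mathcal G|\le2d\log(3p)$. Let $\mathcal T=\{0,1/p,\dots,1\}$.

For each $(t_1,\dots,t_p)\in\mathcal T^p$, construct a candidate as follows. Start from the uniform plan $\pi^1$ on $\mathcal G$. At step $i$, choose measurably a maximizer $\phi_i$ in (5) for $(\pi^i_{t_i},\nu_i)$, and set

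$$
f_i(x,y)=\phi_i((1-t_i)x+t_iy),
\qquad
\pi^{i+1}\propto e^{-\theta f_i}\pi^i,
\qquad
\theta=\sqrt{\log|\mathcal G|/p}.
$$

The candidate is $\bar\pi=p^{-1}\sum_{i\le p}\pi^i$. Let $\tilde\pi$ be the candidate with the smallest empirical risk on the other $n-p$ observations.

By rounding, there are a plan $\pi^*$ on $\mathcal G$ and a measurable assignment $t(\nu)\in\mathcal T$ such that

$$
G(\pi^*)\le\min_\pi\mathcal R_P(\pi)+C/p,
\qquad\text{where}\quad
G(\pi)=\int W_2^2(\pi_{t(\nu)},\nu)\,dP(\nu).
$$

The function $G$ is convex and dominates $\mathcal R_P$. Consider the candidate with $t_i=t(\nu_i)$. Duality and the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) give

$$
\sum_{i\le p}\big[W_2^2(\pi^i_{t_i},\nu_i)-W_2^2(\pi^*_{t_i},\nu_i)\big]
\le\sum_{i\le p}\int f_i\,d(\pi^i-\pi^*)
\le C\sqrt{p\log|\mathcal G|}.
$$

For this candidate, $\pi^i$ is independent of $\nu_i$. Taking expectations and using convexity yields

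$$
\mathbb E\,\mathcal R_P(\bar\pi)\le G(\pi^*)+C\sqrt{d\log(3p)/p}.
$$

Conditionally on the first $p$ observations, there are at most $(p+1)^p$ fixed candidates. By Hoeffding's inequality, selecting among them adds at most $C\sqrt{p\log(p+1)/n}$ in expectation. Our choice of $p$ gives the result. ∎

## B Decoding by optimal transport

This appendix proves Proposition 1. Put $M=dk$. For a power of two $q$, set

$$
K=q^k,\qquad F=K^{d-1},\qquad S=K/q,\qquad V=S/32.
$$

Fix $q$ so large that

$$
q\ge\max(256,M!),\qquad F(2/e)^V\le\frac1{32q}.\tag{8}
$$

Then $V$ is an integer and $FS=q^{M-1}$. Constants may now depend on $d,k,q$, but never on $J$. We identify $\{0,1\}$ with $\mathbb F_2$.

### B.1 The code

**Lemma 1.** *There is a set $\mathcal A\subset\mathbb F_q^M\setminus\{0\}$ with $|\mathcal A|\ge q^{M-2}$ such that every $\sigma:\mathcal A\to\mathbb F_2$ has an encoding $\operatorname{Enc}\sigma:\mathbb F_q^M\to\mathbb F_2$ satisfying*

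$$
\sum_{\lambda\in\mathbb F_q}(\operatorname{Enc}\sigma)(x+\lambda a)=\sigma(a)
\qquad(x\in\mathbb F_q^M,\ a\in\mathcal A).
$$

*Proof.* The homogeneous polynomials of degree $q-1$ in $M$ variables form a space of dimension

$$
\binom{q+M-2}{M-1}\ge\frac{q^{M-1}}{(M-1)!}\ge q^{M-2}.
$$

A nonzero polynomial of degree less than $q$ is a nonzero function. Hence there is a set $\mathcal A$ such that evaluation is an isomorphism from this space onto $\mathbb F_q^{\mathcal A}$. It does not contain $0$.

Let $f$ be the polynomial that agrees with $\sigma$ on $\mathcal A$. The coefficient of $\lambda^{q-1}$ in $f(x+\lambda a)$ is $f(a)$. In characteristic two, $\sum_\lambda\lambda^r$ equals $0$ for $0\le r<q-1$ and $1$ for $r=q-1$. Thus $\sum_\lambda f(x+\lambda a)=f(a)$. Take $\operatorname{Enc}\sigma=\chi\circ f$, where $\chi:\mathbb F_q\to\mathbb F_2$ is $\mathbb F_2$-linear and $\chi(1)=1$. ∎

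### B.2 A recursive network

**Units.** Every *unit* has two ports, its entry and its exit. A unit of level $0$ is a *leaf* and holds one bit. A unit of level $j\ge1$ has $4K^d$ children of level $j-1$, indexed by $\mathbb F_q^M\times\mathbb F_2\times\mathbb F_2$. It also has a *wire of level $j$* between every two ports among its own and those of its children. A configuration assigns bits to all the leaves.

**Storage.** A leaf stores the bit that it holds. A unit of level $j\ge1$ *stores* $\sigma:\mathcal A^j\to\mathbb F_2$ if, for each $x$, its four children with first index $x$ store

$$
\sigma_x(\mathbf a')=\big(\operatorname{Enc}\sigma(\cdot,\mathbf a')\big)(x),
\qquad\mathbf a'\in\mathcal A^{j-1}.
$$

By induction, every message is stored by some configuration. For every line $l$ of direction $a\in\mathcal A$, Lemma 1 gives

$$
\sum_{x\in l}\sigma_x(\mathbf a')=\sigma(a,\mathbf a').\tag{9}
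$$

**Random wirings.** We define a random wiring of a level-$j$ unit for each *question* $(\mathbf a,b)\in\mathcal A^j\times\mathbb F_2$. It does not depend on the configuration. At a leaf, it only records $b$, and the leaf *conducts* if its bit equals $b$.

For $j\ge1$, write $\mathbf a=(a,\mathbf a')$. The $FS$ lines of direction $a$ partition $\mathbb F_q^M$. Proceed as follows.

1. For each such line $l=\{x_1,\dots,x_q\}$, create nodes $(l,r,s)$, with $0\le r\le q$ and $s\in\mathbb F_2$.
2. For each $(x_r,s)$, draw an independent fair bit $\epsilon$. For each $v\in\mathbb F_2$, attach the entry of child $(x_r,s,v+\epsilon)$ to $(l,r-1,s)$ and its exit to $(l,r,s+v)$. Wire this child for $(\mathbf a',v)$, with fresh randomness.
3. Arrange the lines, independently and uniformly at random, in $F$ rows of length $S$. If $l'$ follows $l$ in a row, identify $(l,q,b)$ with $(l',0,0)$.
4. Identify the nodes $(l,0,0)$ of the first lines of all rows, and attach the unit's entry there. Do the same with the nodes $(l,q,b)$ of the last lines and the unit's exit.
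5. Declare a level-$j$ wire *active* if its two ports are attached to the same node.

Each line is thus a graph whose edges are children. Its state $s$ records a partial sum in (9).

**Lemma 2.** *Suppose that a level-$j$ unit stores $\sigma$ and is wired for $(\mathbf a,\sigma(\mathbf a))$. Then there are $F^j$ paths from its entry to its exit through active wires and conducting leaves. Together they use each level-$i$ wire at most $F^i$ times. They use each leaf at most once, from entry to exit.*

*Proof.* This is clear for a leaf. For $j\ge1$, start at $(l,0,0)$ in each line and follow, at step $r$, the child wired for $v=\sigma_{x_r}(\mathbf a')$. By (9), this route ends at $(l,q,\sigma(\mathbf a))$. By induction, each child on the route carries $F^{j-1}$ paths. Concatenate them along each of the $F$ rows. No child occurs twice, which gives the stated bounds. ∎

Call a wired unit of level $j$ *blocked* if there is a real function $\psi$ on its ports and those of all its descendants such that:

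- $\psi$ agrees at the two ends of every active wire and of every conducting leaf;
- $\psi(\text{exit})-\psi(\text{entry})=V^j$;
- for each $i\le j$, the oscillation of $\psi$ over any level-$i$ subunit and its descendants is at most $V^i$.

In particular, all values of $\psi$ lie between its entry and exit values.

**Lemma 3.** *Fix any configuration of a level-$j$ unit and any $\mathbf a\in\mathcal A^j$. There is a bit $w$ such that the wiring for $(\mathbf a,1-w)$ is blocked with probability at least $1-1/(32q)$.*

*Proof.* At a leaf, take $w$ to be its bit. For $j\ge1$, induction gives a bit for each child, corresponding to $\mathbf a'$. Call a child *favored* if it is wired for this bit.

*One line.* Consider the undirected graph formed by the favored children of a line $l$, before the identifications in steps 3 and 4. Each nonfinal node has two outgoing children. If their bits agree, exactly one is favored. If their bits disagree, both or neither are favored, each with probability $1/2$, independently across nodes.

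If there is no disagreement, every nonfinal node has exactly one outgoing edge. The two final nodes then belong to different trees.

Otherwise, consider the last step with a disagreement. With probability at least $1/4$, this step contains at most one favored edge. A simple path between the final nodes cannot then cross this step, since it would have to cross it twice. It cannot stay beyond this step either, since the final nodes belong to different trees there. In all cases, the final nodes are connected with probability at most $3/4$.

Say that $l$ is *cut for $b$* if no undirected path of unblocked children in this line joins $(l,0,0)$ to $(l,q,b)$. Let $p_l(b)$ be the probability of this event. The line has $4q$ children, so the probability that some unfavored child is unblocked is at most $1/8$. The randomness within the line does not depend on $b$. Therefore

$$
p_l(0)+p_l(1)\ge1-\tfrac34-\tfrac18=\tfrac18.
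$$

Choose $b$ such that the average of $p_l(b)$ over the lines is at least $1/16$, and put $w=1-b$.

*One row.* Let $Z$ count the lines of a given row that are cut for $b$. The row is a uniform sample of $S$ distinct lines, and different lines use independent randomness. By Maclaurin's inequality, the average product over $S$-subsets of nonnegative numbers is at most the $S$-th power of their mean. Hence

$$
\mathbb E\,2^{-Z}=\mathbb E\prod_{l\text{ in the row}}\big(1-p_l(b)/2\big)\le(1-1/32)^S\le e^{-V}.
$$

It follows that $\mathbb P(Z<V)\le(2/e)^V$. By (8), every row has at least $V$ cut lines, with probability at least $1-1/(32q)$.

*The potential.* On this event, select exactly $V$ cut lines in each row. In a selected line, give the value $0$ to the nodes connected to its start through unblocked children, and $V^{j-1}$ to the other nodes. In every other line, give all nodes the value $0$. Add constants along each row so that identified nodes agree. Every row now rises from $0$ to $V^j$.

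Extend by a constant inside each child whose two ports have equal values. Every other child is blocked, and its port values differ by $V^{j-1}$. Extend inside it by its own potential, up to sign and an additive constant. All values lie in $[0,V^j]$, and the oscillation bounds at lower levels are inherited. The unit is therefore blocked. ∎

### B.3 Embedding in the lattice

We first draw one level. Divide $B=[-1,1]^d$ into $(2K)^d$ equal cells. In $4K^d$ of them, place a concentric closed cube of half-side $1/(4K)$. These cubes represent the children. The entry and exit of each cube, including $B$, are the centers of its bottom and top faces in direction $e_3$.

The interior of $B$ with the child cubes removed is open and connected. Draw each wire as a polygonal arc lying in this set except at its endpoints. Since $d\ge3$, general position makes any two wires without a common endpoint disjoint. A sufficiently fine approximation preserves these properties and makes the arcs axis-parallel, with rational vertices. Wires with a common endpoint are allowed to overlap.

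Let $\ell\ge10$ be a common multiple of all denominators in this fixed drawing. Put $L=\ell(4K)^J$, and repeat the drawing $J$ times inside $[-L,L]^d$. Then $q^{kJ}\le L\le\ell q^{(k+1)J}$. A level-$j$ unit has half-side $\ell(4K)^j$. All centers lie in $\mathbb Z^d$, and all wires are lattice paths.

Let $O$ be the set of leaf centers. Inside the leaf centered at $o$, add two wires of level $0$, which are always active. The first runs straight from the entry to $o-e_3$. The second runs from $o+e_2+e_3$ to $o+e_3$, and then straight to the exit.

The *lower piece* of the leaf consists of the first wire and the two switch points in (4). Its *upper piece* is the second wire. Each active wire of positive level is also called a piece.

**Lemma 4.** *If the root is blocked, there is a $C$-Lipschitz function $\psi$ on $\mathbb R^d$ that is constant on each piece, agrees on the two pieces of every conducting leaf, and increases by $V^J$ from the entry to the exit of the root.*

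*Proof.* Give each piece the value of the blocking potential at its ports. The two pieces of a leaf are at distance at least $1$, and their values differ by at most $1$. Pieces with a common port have the same value.

For any other pair of pieces, let $j\ge1$ be the level of the smallest unit containing both. Their distance is at least $c(4K)^j$. Indeed, there are three cases:

- They lie in different children, whose cubes are disjoint.
- One is a wire of this unit, and the other is a piece belonging directly to this unit or to a child. They are disjoint because they have no common port.
- One is a wire of this unit, and the other lies in a grandchild. The grandchild's cube is in the interior of a child, so it is disjoint from the wire.

After rescaling the unit to $B$, these cases involve a fixed finite collection of pairs of disjoint compact sets. This proves the distance bound.

The values on the two pieces differ by at most $V^j\le(4K)^j$. The function is thus well defined and $C$-Lipschitz on the union of the pieces. Extend it by McShane's theorem. ∎

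### B.4 Proof of Proposition 1

Take $I=\mathcal A^J$, so that $|I|\ge q^{(dk-2)J}$. Wire the root at random for $(i,b)$. Define $N\mu^g$ and $N\nu_{i,b}$ by summing the following contributions. In the third row, $v$ is the bit for which the leaf is wired.

| Object | Contribution to $N\mu^g$ | Contribution to $N\nu_{i,b}$ |
|---|---|---|
| Lattice edge $\{x,x'\}$ of an inactive level-$j$ wire | $F^j(\delta_x+\delta_{x'})$ | $F^j(\delta_x+\delta_{x'})$ |
| Lattice edge $\{x,x'\}$ of an active level-$j$ wire | $F^j(\delta_x+\delta_{x'})$ | $2F^j\delta_{(x+x')/2}$ |
| Leaf $o$ | its two switch atoms, and $\delta_{o+e_3}+\delta_{o+e_2+e_3}$ | $2\delta_{y_o^-}+\delta_{y_o^+}+\delta_{o+(1-v)e_2+e_3}$ |
| Root | $F^J\delta_{\rm entry}$ | $F^J\delta_{\rm exit}$ |

Here

$$
y_o^-=o+\tfrac12(e_1+e_2-e_3),\qquad y_o^+=o+ve_2+\tfrac12e_3.
$$

The measure $\mu^g$ does not depend on the wiring. It has the form (4) and satisfies (3). The measure $\nu=\nu_{i,b}$ does not depend on $g$ and satisfies (a). Counting units, edges and weights at each level gives

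$$
N\le C\sum_{j=0}^J(4K^d)^{J-j}(4K)^jF^j=C(J+1)(4K^d)^J\le C(8K^d)^J.\tag{10}
$$

Let $\mathcal N(y)$ be the set of lattice points nearest to $y$. Apart from the root contribution, there is a *default coupling* in which each atom $y$ receives mass only from $\mathcal N(y)$:

- an edge midpoint receives equal masses from the two endpoints;
- $y_o^-$ receives the two switch atoms;
- $y_o^+$ receives the atom at $o+ve_2+e_3$;
- all other mass stays in place.

**Proof of (b).** Let $g^\sigma$ store $\sigma$, and take $b=\sigma(i)$. Realize the paths of Lemma 2 on the lattice, crossing each conducting leaf by

$$
o-e_3\ \longrightarrow\ o+ve_2\ \longrightarrow\ o+ve_2+e_3.
$$

Each step $x\to x'$ has an associated atom $y$ with $x,x'\in\mathcal N(y)$. It is the edge midpoint along a wire, and it is $y_o^-$ and then $y_o^+$ in the two displayed steps.

For each step, modify the default coupling so that $y$ receives one more unit of mass from $x$ and one fewer from $x'$. The bounds in Lemma 2 keep all masses nonnegative. The changes cancel at intermediate points. They consume the extra mass $F^J$ at the entry and release $F^J$ at the exit, which we match to the root contribution of $N\nu$.

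The resulting coupling has cost $\int\operatorname{dist}(y,\mathbb Z^d)^2\,d\nu(y)$. No coupling from a lattice measure costs less, so (b) follows.

**Proof of (c).** Fix $g$ and $i$. By Lemma 3, there is $b$ for which the root is blocked with probability at least $1/2$. On this event, take $\psi$ from Lemma 4.

For every atom $y$ of $\nu$, the set $\mathcal N(y)\cap\operatorname{supp}\mu^g$ is nonempty, and $\psi$ is constant on it. This is immediate for lattice points and for midpoints of active edges. For $y_o^-$, the set lies in the lower piece. For $y_o^+$, it consists of one point of the upper piece, together with a switch point exactly when the leaf conducts. Denote the constant by $\bar\psi(y)$.

Every such $y$ lies in $(\frac12\mathbb Z)^d$. For $x\in\mathbb Z^d$, a coordinatewise comparison gives

$$
D(x,y):=|x-y|^2-\operatorname{dist}(y,\mathbb Z^d)^2\ge\min_{x'\in\mathcal N(y)}\|x-x'\|_1.
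$$

Indeed, $r^2\ge r$ and $(r+\frac12)^2-\frac14\ge r$ for integers $r\ge0$.

The sets $\mathcal N(y)$ that occur have diameter at most $2$. If $x\notin\mathcal N(y)$, then $D(x,y)\ge1$, so $x$ is within $3D(x,y)$ of every point of $\mathcal N(y)$. Consequently,

$$
|\bar\psi(y)-\psi(x)|\le CD(x,y)
\qquad(x\in\operatorname{supp}\mu^g,\ y\in\operatorname{supp}\nu).
$$

Integrating against an optimal coupling yields

$$
W_2^2(\mu^g,\nu)-\int\operatorname{dist}(y,\mathbb Z^d)^2\,d\nu(y)
\ge c\Big(\int\bar\psi\,d\nu-\int\psi\,d\mu^g\Big)
=c\,\frac{F^JV^J}{N}.
$$

The equality holds because the default coupling cancels every contribution except that of the root. Since $FV=K^d/(32q)$, (10) bounds the last expression below by $c(256q)^{-J}\ge cq^{-2J}$.

The left side is nonnegative for every wiring and for both values of $b$. Taking expectations proves (c). ∎

## C Proof of the minimax lower bound

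### C.1 Proof of Proposition 2

Call an atom $y$ of $\alpha$ and an atom $y'$ of $\beta$ *compatible* if they are the same point of $\operatorname{supp}\omega$ or belong to the same switch. Put $h=1$ on the switch atoms of $\alpha,\beta$, and $h=0$ on $\operatorname{supp}\omega$. Compatible pairs satisfy $|y-y'|^2=h(y)+h(y')$.

Incompatible pairs satisfy

$$
|y-y'|\ge1,\qquad |y-y'|^2-h(y)-h(y')\ge\tfrac13|y-y'|^2.\tag{11}
$$

This is clear for two atoms of $\omega$ and for atoms of different switches. For a switch atom and an atom of $\omega$, condition (3) gives $|y-y'|^2\ge\frac14+\frac14+1$, which proves the remaining case.

Thus the optimal couplings of $\alpha$ and $\beta$ are exactly the compatible ones. View both measures as lists of $N$ equally weighted points, with repetitions. A compatible matching has two choices at each switch. Its midpoint measure is some $\mu^g$, and every $g$ occurs. Hence $\mathcal E(\mu^g)=0$.

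To go from $\mu^{1-g}$ to $\mu^g$, move each switch atom by $\pm e_2$ along its side of the square, and keep $\omega$ fixed. Any coupling must move all the switch mass by at least $1$, so this coupling is optimal. Its midpoint is $\rho$. This proves (a).

For (b), let $(x,y)$ and $(x',y')$ belong to the support of an optimal plan defining $\gamma$. Monotonicity gives

$$
\big\langle(1-\lambda)(x-x')+\lambda(y-y'),\,y-y'\big\rangle\ge\lambda|y-y'|^2.
$$

The final position is therefore a $3$-Lipschitz function $H$ of the position at time $\lambda$. Extend $H$ to $\mathbb R^d$ by Kirszbraun's theorem, and put $\mu'=H_\#\rho$. Then

$$
W_2(\mu',\gamma_1)\le3\sqrt\delta.
$$

Since $W_2^2(\alpha,\beta)\le2$ and $\mathcal E(\gamma_1)\le1$, the distances from $\gamma_1$ to $\alpha$ and $\beta$ are at most $2$. It follows that $\mathcal E(\mu')\le C\sqrt\delta$.

The measure $\mu'$ is uniform on a list $x_1,\dots,x_N$. By Birkhoff's theorem, it has optimal matchings $x_r\mapsto y_r$ with $\alpha$ and $x_r\mapsto y_r'$ with $\beta$. Therefore

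$$
\mathcal E(\mu')=\frac1N\sum_r\Big[\Big|x_r-\frac{y_r+y_r'}2\Big|^2+\frac14\big(|y_r-y_r'|^2-h(y_r)-h(y_r')\big)\Big].\tag{12}
$$

Keep the compatible pairs $(y_r,y_r')$ and complete them to a compatible matching $(y_r,y_r'')$. This is possible because $\alpha$ and $\beta$ have equally many atoms in each compatibility class. At each changed index,

$$
|y_r''-y_r'|\le\sqrt2+|y_r-y_r'|\le3|y_r-y_r'|.
$$

The points $(y_r+y_r'')/2$ form some $\mu^g$. By (11) and (12), $W_2^2(\mu',\mu^g)\le C\mathcal E(\mu')\le C\sqrt\delta$. The triangle inequality proves (b). ∎

### C.2 The hard populations

Take the objects of Proposition 1, with $J$ large. Let $L^{-1}\le\eta\le\eta_0$, where $\eta_0\le1/2$ is a small absolute constant.

Any two measures $\mu^g$ are at distance at most $1$. Every question $(i,b)$ agrees with some message. Parts (a) and (b) of Proposition 1 therefore imply

$$
W_2(\mu^g,\nu_{i,b})\le2\quad\text{almost surely, for all }g,i,b.\tag{13}
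$$

The measures $\mu^g,\rho,\alpha,\beta$ have a common mean $m_0$. From now on, $\mu^\circ$ denotes the translate of $\mu$ with mean $m_0$.

For $\sigma\in\{0,1\}^I$, draw $\tau$ uniformly from $\{-1,0,1\}$, and then draw $\xi$ as follows.

- If $\tau=-1$, take $\alpha$ or $\beta$ with equal probabilities.
- If $\tau=0$, take $\rho$.
- If $\tau=1$, take $\alpha$ or $\beta$ with probability $(1-\eta)/2$ each. With the remaining probability $\eta$, draw $i$ uniformly from $I$ and take a fresh copy of $\nu_{i,\sigma(i)}$.

Let $P_\sigma$ be the law of $\xi^\circ$ translated by $\tau Le_1$. Write $\mathcal R_\sigma$ for its risk, and put

$$
T_\sigma=\frac1{|I|}\sum_{i\in I}T_{i,\sigma(i)}\ \ge-1.
$$

For any three measures $\mu_{-1},\mu_0,\mu_1$ with mean $m_0$, identity (2) gives

$$
\mathcal Q:=\mathbb E\,W_2^2(\mu_\tau,\xi^\circ)
=s_\sigma+\tfrac13\big[\mathcal E(\mu_{-1})+W_2^2(\mu_0,\rho)+(1-\eta)\mathcal E(\mu_1)+\eta T_\sigma(\mu_1)\big],\tag{14}
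$$

where $s_\sigma$ does not depend on the three measures.

The bracket vanishes at $(\mu^{1-g^\sigma},\rho,\mu^{g^\sigma})$. For this triple, all distances in the expectation are at most $1$, so $0\le s_\sigma\le1$. Add a uniform translation from $-Le_1$ to $Le_1$ to the geodesic of Proposition 2(a). The result is a geodesic $\gamma^\sigma$ with $\mathcal R_\sigma(\gamma^\sigma)\le s_\sigma$.

**Lemma 5.** *Every geodesic $\gamma$ determines a configuration $g(\gamma)$, not depending on $\sigma$, such that for all $\sigma$,*

$$
\mathcal R_\sigma(\gamma)-s_\sigma\ge\frac\eta3\Big(T_\sigma(\mu^{g(\gamma)})-C_0\eta^{1/4}\Big),
$$

*where $C_0$ is an absolute constant.*

*Proof.* The mean $m(t)$ of $\gamma_t$ is affine in $t$. For $\tau\in\{-1,0,1\}$, let $t_\tau$ be the smallest minimizer of $|m(t)-m_0-\tau Le_1|$ on $[0,1]$, and put $\mu_\tau=\gamma_{t_\tau}^\circ$. Let $g=g(\gamma)$ minimize $W_2(\mu_1,\mu^g)$, with a fixed rule for ties.

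By (13), $T_\sigma(\mu^g)\le4$. We may therefore assume that

$$
\mathcal R_\sigma(\gamma)\le s_\sigma+2\eta\le2.
$$

Then (2) gives $|m(t_\tau)-m_0-\tau Le_1|\le3$ for each $\tau$. As $L\ge1/\eta_0$ is large,

$$
t_0=(1-\lambda)t_{-1}+\lambda t_1\ \text{ for some }\lambda\in[\tfrac13,\tfrac23],
\qquad|m(t_1)-m(t_{-1})|\ge L.
$$

The curve $\gamma_t^\circ$ is a geodesic. Let $\kappa$ be its speed divided by the speed of $m$, so that $\kappa\le W_2(\mu_{-1},\mu_1)/L$. Projection onto a segment is $1$-Lipschitz. Hence, for every $t$,

$$
\begin{aligned}
W_2(\mu_\tau,\xi^\circ)
&\le W_2(\gamma_t^\circ,\xi^\circ)+\kappa|m(t)-m(t_\tau)|\\
&\le W_2(\gamma_t^\circ,\xi^\circ)+\kappa|m(t)-m_0-\tau Le_1|.
\end{aligned}
$$

Apply Cauchy–Schwarz and (2), minimize over $t$, and take expectations. This gives $\mathcal Q\le(1+\kappa^2)\mathcal R_\sigma(\gamma)$.

Each event $\{\tau=\pm1,\ \xi=\alpha\}$ has probability at least $1/12$. Thus $W_2^2(\mu_{-1},\mu_1)\le24\mathcal Q$, and so $\kappa^2\le48(1+\kappa^2)/L^2$. For small $\eta_0$, it follows that $\kappa^2\le C\eta^2$ and

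$$
\mathcal Q\le\mathcal R_\sigma(\gamma)+C\eta^2.\tag{15}
$$

Now (14) and $T_\sigma\ge-1$ imply $W_2^2(\mu_0,\rho)+\mathcal E(\mu_1)\le C\eta$. Apply Proposition 2(b) to the part of $\gamma^\circ$ running from $t_{-1}$ to $t_1$. It gives $W_2(\mu_1,\mu^g)\le C\eta^{1/4}$. By (13),

$$
T_\sigma(\mu_1)\ge T_\sigma(\mu^g)-C\eta^{1/4}.
$$

Insert this into (14), drop the three nonnegative terms, and use (15). ∎

### C.3 Proof of Theorem 2

**The bound for $d\ge5$.** Let $\Delta=cq^{-2J}$ be the gap in Proposition 1(c), and choose $\eta=(\Delta/(8C_0))^4$. Since $k\ge9$, the condition $L^{-1}\le\eta\le\eta_0$ holds for all $J$ beyond some $J_0$.

Suppose that $n\le|I|/2$. Draw $\sigma$ uniformly, and let $\hat\gamma$ be any estimator based on $n$ observations from $P_\sigma$. Condition on the observations, on the indices $i$ used to generate them, on the bits $\sigma(i)$ at these indices, and on the randomness of the estimator. This fixes $\hat g=g(\hat\gamma)$.

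At least half of the indices were not used, and their bits remain uniform. By Proposition 1(c), each of them contributes at least $\Delta/2$ in conditional expectation. The other contributions are nonnegative. Thus $\mathbb E\,T_\sigma(\mu^{\hat g})\ge\Delta/4$, and Lemma 5 gives

$$
\mathbb E\big[\mathcal R_\sigma(\hat\gamma)-\mathcal R_\sigma(\gamma^\sigma)\big]\ge\frac{\eta\Delta}{24}\ge cq^{-10J}.
$$

The data and the geodesics $\gamma^\sigma$ are supported in the ball of radius $2dL$. Divide all coordinates by $4dL$. Since $L\le Cq^{(k+1)J}$, we obtain

$$
\mathcal M_n\ge cq^{-(2k+12)J}
\qquad\text{whenever }J\ge J_0\text{ and }2n\le q^{(dk-2)J}.
$$

The smallest such $J$ gives

$$
\mathcal M_n\ge c\,n^{-(2k+12)/(dk-2)}.
$$

It remains to fix $k$ so large that $(2k+12)/(dk-2)\le2/d+\varepsilon$.

**The bound for $d\ge2$.** Take $\nu=\delta_{X/2}$, where $X=\pm e_1$ with probability $(1+\theta)/4$ each and $X=\pm e_2$ with probability $(1-\theta)/4$ each. Let $\theta=\pm1/(4\sqrt n)$. A geodesic of Dirac masses along the better axis has risk $(1-|\theta|)/8$.

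The means of any geodesic lie on a line, with some unit direction $u$. By (2), its risk is at least $\frac14(1-\mathbb E\langle u,X\rangle^2)$. This is at least $1/8$ when $\theta(u_1^2-u_2^2)\le0$, so the excess risk is then at least $|\theta|/8$.

The two laws of the sample have Kullback–Leibler divergence

$$
n|\theta|\log\frac{1+|\theta|}{1-|\theta|}\le\frac14.
$$

By Pinsker's inequality, every test of the sign of $\theta$ has average error at least $1/4$. Hence $\mathcal M_n\ge cn^{-1/2}$.

**Smooth positive densities.** In both constructions, $P$ has finite support and the data lie in the ball of radius $1/2$. Replace each datum $\nu$ by

$$
(1-s)\,\nu*\varphi_s+s\operatorname{Unif}(\Omega),
$$

where $\varphi_s$ is a smooth mollifier supported in the ball of radius $s<1/2$. By (5), this changes every loss by at most $Cs$. An estimator using the modified data is also an estimator using the original data. Taking $s$ to be a sufficiently small multiple of the relevant lower bound preserves that bound up to a constant. ∎
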